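\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\un}{\mathbf{e}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{The Capacity of the $q$-ary Deletion Channel up to $O(q^{-2})$ at Fixed Deletion Probability, and Higher-Order Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rahmati and Duman bounded the capacity of the $2K$-ary deletion channel by $C_{2K}(d)\le C_2(d)+(1-d)\log K$. We determine how far this bound can be lowered for large alphabets by proving matching lower and upper bounds. For every fixed $0<d<1$, as $q\to\infty$,
\[
C_q(d)=(1-d)\log\big(q-1+4^{d/(1-d)}\big)-H_b(d)+O(q^{-2}).
\]
For $d\le 1/2$ and $q\ge 256$ the error lies between $-8/q^2$ and $30/q^2$ nats, an interval shorter than $0.001$ bit. More generally, for fixed $d$ and $k$ we give an explicit expression that bounds the capacity from above up to $O(q^{-k-1})$, together with finitely many explicit test values. If all are positive, the expression equals the capacity up to $O(q^{-k-1})$; if one is negative, it does not. For each $k$ the test succeeds when $d$ is small enough. For $k=2$ it succeeds below a threshold $d^*\approx0.673$ and fails above it.
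\end{abstract}

\section{Introduction}
A link that drops packets, without telling either end which ones, is commonly modeled as a $q$-ary deletion channel~\cite{DG}. Each symbol is removed independently with probability $d$, and the rest arrive in order. We write $C_q(d)$ for the capacity. By splitting the alphabet into pairs, Rahmati and Duman~\cite{RD} proved that
\begin{equation}\label{eq-RD}
C_{2K}(d)\le C_2(d)+(1-d)\log K .
\end{equation}
Packet alphabets are large, so it is natural to ask exactly how much can be subtracted from the right side when $K$ is large. An answer needs both a stronger converse and an input that meets it.

Logarithms are natural, $H_b$ is the binary entropy function, $0<d<1$, and
\[
p=1-d,\qquad r=d/p,\qquad A=4^{r}.
\]
We show that for every fixed $d$, as $q\to\infty$,
\begin{equation}\label{eq-first}
C_q(d)=p\log(q-1+A)-H_b(d)+O(q^{-2}).
\end{equation}
For $d\le1/2$ and $q\ge256$ we make the error explicit. In that range of $d$, this gives the capacity of the byte deletion channel to within $0.001$ bit.

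Formula~\eqref{eq-first} is the first case of our main theorem, which treats every order in $1/q$. At order $k$ the upper bound comes from a finite calculation on words of length at most $2k$. The same calculation yields the limiting weights that an input would have to give those words. We prove a matching lower bound when the weights are positive, and a strictly better upper bound when one is negative. At second order the weight of three equal consecutive symbols changes sign at $d^*\approx0.673$. Accordingly, our closed form for the coefficient of $q^{-2}$ is correct for $d<d^*$ and too large for $d>d^*$.

Section~\ref{sec-prev} reviews earlier bounds and the ideas we borrow. Section~\ref{sec-prelim} sets up the finite calculation, and Section~\ref{sec-main} proves the main theorem. Section~\ref{sec-impl} evaluates the first two orders and compares them with~\eqref{eq-RD}. Section~\ref{sec-concl} concludes, and three technical proofs are in the appendices.

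\section{Previous Works}\label{sec-prev}
Diggavi and Grossglauser~\cite{DG} showed with i.i.d.\ codebooks that, for $d<1-1/q$,
\begin{equation}\label{eq-DG}
C_q(d)\ge p\log q-H_b(d)+d\log\frac{q}{q-1},
\end{equation}
and they improved this with Markov codebooks. Mercier, Tarokh and Labeau~\cite{MTL} studied the large-alphabet regime, where i.i.d.\ inputs attain the leading term $p\log q$. Recently, Tavakoli, Nguyen and Bose~\cite{TNB} refined the finite-length rate of uniform inputs, keeping the erasure bound $p\log q$ as the converse. Inequality~\eqref{eq-RD} improves the erasure bound by an amount independent of $K$. It benefits from every new binary converse, such as those in~\cite{FD,Soy,Pap}. We know of no published converse that is accurate to order $1/q$. Terms of that order and smaller are our subject.

Kanoria and Montanari~\cite{KM} expanded the binary capacity in a different parameter, namely for $d\to0$. In our expansion $d$ is fixed, so deletions are not rare. The rare event is that nearby symbols are equal. Other capacity results are surveyed in~\cite{CR}.

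Several of our tools are known. The expression~\eqref{eq-I} for mutual information through subsequence counts appears in~\cite{DSV}. Converses from an auxiliary output distribution were used for deletions in~\cite{DMP,Che,Pap}. Solving the optimality conditions by inverting the channel matrix goes back to Muroga~\cite{Mur}, and Cheraghchi~\cite{Che} solved such conditions for the binomial channel that acts on a single run. Bounds on the uncertainty of the alignment from finite windows occur in~\cite{ISW,Pap}. Appendix~\ref{app-decay} uses the Mayer expansion of statistical mechanics. Our contribution is to show that the inversion is finite at each order in $1/q$, to control the remainder for all inputs, and to realize the formal solution by a true input distribution.

\section{Preliminaries}\label{sec-prelim}
\subsection{Channel Model}
A word is a finite string of positive integers, called letters. The set of words over $[q]=\{1,\dots,q\}$ is $[q]^*$, and $\emptyset$ is the empty word. Let $\binom xy$ count the occurrences of $y$ as a subsequence of $x$, and put
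\[
W_s(y|x)=\binom xy s^{|y|}(1-s)^{|x|-|y|}.
\]
The deletion channel is $W_p$. Each row of $W_s$ sums to one, and $W_s$ followed by $W_{s'}$ is $W_{ss'}$. These are polynomial identities, so they hold for all real $s,s'$. By Dobrushin's theorem~\cite{Dob}, $C_q(d)=\lim_N N^{-1}\max I(X;Y)$, where the maximum is over inputs $X$ in $[q]^N$ and $Y$ is the output.

Write $\E_x$ for expectation when the input is $x$, and let $\Phi(x)=\E_x\log\binom xY$. This is the entropy of the set of deleted positions given $Y$. For any $X$ in $[q]^*$ with finite mean length,
\begin{equation}\label{eq-I}
I(X;Y)=H(Y)-H_b(d)\,\E|X|+\E\,\Phi(X).
\end{equation}

\subsubsection*{Words Ordered by Their Coincidences}
Two words have the same \emph{pattern} if they differ by a renaming of letters. The \emph{rank} $\rk(w)$ is $|w|$ minus the number of distinct letters of $w$. Passing to a subsequence cannot increase it. The fraction of $[q]^n$ with a given pattern of length $n$ and rank $j$ is a polynomial in $1/q$ with lowest term $q^{-j}$.

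A letter is \emph{single} in $w$ if it occurs exactly once. A \emph{core} is a nonempty word with no single letter. In a word of rank $j$, at most $2j$ positions hold letters that are not single. In particular, a core of rank $j$ has length at most $2j$.

A \emph{potential} is a function $U(y)=\sum_J u(y_J)$, with $J$ ranging over the nonempty intervals of positions of $y$. We require that $u$ depend only on the pattern, vanish on words of rank $0$, and vanish on words longer than some $L$. A potential does not depend on $q$. Throughout, $c$ and implied constants may depend on $d$, on $k$ and on the potentials involved, and $c$ may change from line to line.

Functions on words are multiplied by $(F*G)(w)=\sum_{w=xy}F(x)G(y)$. The unit $\un$ is the indicator of $\emptyset$, and $\ell$ denotes the indicator of the one-letter words. If $F(\emptyset)=1$, the \emph{block weights} of $F$ are $b=\un-F^{-1}$. Equivalently, $b(\emptyset)=0$ and
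\[
F(w)=\sum_{w=w_1\cdots w_i}b(w_1)\cdots b(w_i),
\]
summed over all segmentations of $w$ into nonempty blocks.

For a real function $g$ on $[q]^*$, which may depend on $q$, put $\hat g(t)=\sum_{w\in[q]^*}g(w)(t/q)^{|w|}$. We say that $g$ has \emph{order $j$} if $\widehat{|g|}(t)=O(q^{-j})$ as $q\to\infty$ for every fixed $t>0$. Call $b$ \emph{regular} if $b(\emptyset)=0$ and $b-\ell$ has order $1$.

For regular $b$ we have $\hat b(t)=t+O(1/q)$ and $\hat b'(t)=1+O(1/q)$ on $|t|\le2$. By Rouch\'e's theorem, for large $q$ the equation $\hat b(t)=1$ has exactly one root $t_b$ in this disc. It is real and equals $1+O(1/q)$. If $F=(\un-b)^{-1}$ is nonnegative, it follows that
\begin{equation}\label{eq-sum}
\hat F(t)=\frac1{1-\hat b(t)}<\infty\qquad(0\le t<t_b).
\end{equation}
For regular $b_1,b_2$, the mean value theorem gives
\begin{equation}\label{eq-root}
t_{b_2}-t_{b_1}=-(1+O(1/q))\big(\hat b_2(t_{b_1})-\hat b_1(t_{b_1})\big).
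\end{equation}

\subsection{Discussion on Inverting the Channel}
Define $V(y)=\sum_xW_{1/p}(x|y)\Phi(x)$. It depends only on the pattern of $y$, and
\begin{equation}\label{eq-V}
\Phi(x)=\E_xV(Y).
\end{equation}
Thus~\eqref{eq-I} suggests choosing an output law proportional to $e^{V(y)}\lambda^{-|y|}$. There are two obstacles. The sum defining $V$ has exponentially large terms of both signs, and the suggested law may not be the output of any input. We handle both by working one rank at a time.

Let $\zeta$ be the block weights of $e^V$. Let $f$ be the function with block weights $p^{1-|w|}\zeta(w)$, that is,
\begin{equation}\label{eq-f}
f(w)=\sum_{w=w_1\cdots w_i}p^{\,i-|w|}\zeta(w_1)\cdots\zeta(w_i).
\end{equation}
The values of $f$ are the input weights mentioned in the introduction.

\begin{lemma}\label{lem-split}
(i) If $a$ is single in $xay$, then $V(xay)=V(x)+V(y)$ and $f(xay)=f(x)f(y)$. Also, $\zeta-\ell$ vanishes outside the cores.

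(ii) Let $G$ be a function of the pattern, defined on words of rank at most $k$. Suppose that $G(\emptyset)=0$ and that $G(xay)=G(x)+G(y)$ whenever $a$ is single. Then $G$ extends to a potential $\sum_Jg(y_J)$ with $g$ supported on cores of rank at most $k$.
\end{lemma}
\begin{IEEEproof}
(i) If $a$ survives, it separates the outputs of $x$ and $y$. Hence $\Phi(xay)=p(\Phi(x)+\Phi(y))+d\,\Phi(xy)$, and the same holds for subsequences $x',y'$ of $x,y$. Therefore
\[
V(xay)=\sum_{x',y'}W_{1/p}(x'|x)W_{1/p}(y'|y)\big[p^{-1}\Phi(x'ay')-r\Phi(x'y')\big]=V(x)+V(y).
\]
Since $V$ vanishes on words of length at most one, $\zeta=1$ on one-letter words. Now let $w=xay$ be longer. The segmentations in which $a$ is a block by itself contribute $e^{V(x)}e^{V(y)}=e^{V(w)}$. By induction on the length, every other segmentation contributes zero, except possibly the one whose only block is $w$. So $\zeta(w)=0$. Thus $a$ is a block by itself in every nonzero term of~\eqref{eq-f}, which gives the rule for $f$.

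(ii) On words of rank at most $k$, define $g$ recursively by $G(y)=\sum_Jg(y_J)$. If $a$ is single in $w$, the sum of $g(w_J)$ over the intervals containing $a$ is zero. Induction gives $g(w)=0$. Set $g=0$ on words of larger rank.
\end{IEEEproof}

We write $V_k(y)=\sum_Jv(y_J)$ for the potential that part (ii) produces from $V$. Let $\zeta_k$ equal $\zeta$ on words of rank at most $k$ and zero elsewhere. By part (i), $\zeta_k$ is regular and $\hat\zeta_k(t)$ is a polynomial in $t$ and $1/q$. Put
\begin{equation}\label{eq-R}
\lambda_k=q/t_{\zeta_k},\qquad R_k(q,d)=p\log\lambda_k-H_b(d).
\end{equation}
So $\lambda_k$ is the root near $q$ of the finite equation $\sum_{w\in[q]^*}\zeta_k(w)\lambda^{-|w|}=1$. By~\eqref{eq-root}, $R_k=R_j+O(q^{-j-1})$ for $j\le k$.

\section{Matching Bounds on $C_q(d)$}\label{sec-main}
\begin{theorem}\label{thm-main}
Fix $0<d<1$ and $k\ge1$, and let $q\to\infty$.
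\begin{itemize}
\item[(a)] We have $C_q(d)\le R_k(q,d)+O(q^{-k-1})$.
\item[(b)] If $f(w)>0$ for every core $w$ of rank at most $k$, then $C_q(d)\ge R_k(q,d)-O(q^{-k-1})$.
\item[(c)] If $f(w)<0$ for some such core, then $C_q(d)\le R_k(q,d)-cq^{-k}$ for some $c>0$ and all large $q$.
\end{itemize}
\end{theorem}

The proof uses three lemmas. The first replaces $V$ by $V_k$ in~\eqref{eq-V} for every input word, at a cost that can be read from the output.

\begin{lemma}\label{lem-dom}
Let $\Gamma(y)$ count the intervals $J$ of length $4k+3$ with $\rk(y_J)>k$. There is a constant $B=B(d,k)$ such that, for every word $x$,
\[
|\Phi(x)-\E_xV_k(Y)|\le B\,\E_x\Gamma(Y)+B(4k+3).
\]
\end{lemma}
\begin{IEEEproof}
Pad $x$ on the right with infinitely many new, distinct letters. Let $T_1<T_2<\cdots$ be the surviving positions, $T_0=0$, and let $\tilde Y=Y_1Y_2\cdots$ be the infinite output. Define
\[
\psi(x)=H(T_1|\tilde Y),\qquad \chi(x)=\sum_{j=1}^{2k}\E\,v(Y_1^j).
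\]
Let $x_{>t}$ be the suffix of $x$ after position $t$, which is empty for $t\ge|x|$. The output reveals all deletions in the padding, and $v$ vanishes on words containing a padding letter. The chain rule and the independence of the deletions therefore give
\begin{equation}\label{eq-chain}
\Phi(x)=\sum_{i\ge0}\E\,\psi(x_{>T_i}),\qquad \E_xV_k(Y)=\sum_{i\ge0}\E\,\chi(x_{>T_i}).
\end{equation}
It suffices to prove that
\begin{equation}\label{eq-local}
|\psi(x)-\chi(x)|\le B\Pr\{\rk(Y_1^{4k+3})>k\}.
\end{equation}
Indeed, we can sum~\eqref{eq-local} as in~\eqref{eq-chain}, and fewer than $4k+3$ windows meet both $Y$ and the padding.

If $\rk(x)\le k$, the two sums in~\eqref{eq-chain} agree by~\eqref{eq-V}, for $x$ and for all its suffixes. Hence $\psi(x)=\Phi(x)-\E\,\Phi(x_{>T_1})=\chi(x)$.

Otherwise let $\tau$ be the least index with $\rk(x_1^\tau)=k+1$. Put $x'=x_1^{\tau-1}$ and $m=2k+1$. Apply the same deletions to the padded versions of $x$ and $x'$. Let $Z=(T_1,\dots,T_m)$ if $T_m\ge\tau$, and $Z=0$ otherwise. There are at most $t^{m-1}$ tuples with $T_m=t$, each of probability $p^md^{t-m}$. Using $-(1-s)\log(1-s)\le s$ for the value $Z=0$, we obtain
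\[
\Pr\{Z\ne0\}+H(Z)\le c\sum_{t\ge\tau}t^md^t\le c\,\tau^md^\tau .
\]

When $Z=0$, the first $m$ outputs for $x$ and $x'$ agree. So $|\chi(x)-\chi(x')|\le c\Pr\{Z\neq0\}$. Moreover, since $m>2k$, one of these outputs is single in $x'$, and it reveals its own position. Given $Z=0$ and $Y_1^m$, the variable $T_1$ is thus independent of all later outputs. Given $Z\ne0$, it is known. Consequently $H(T_1|\tilde Y,Z)$ is the same for $x$ and $x'$, which implies $|\psi(x)-\psi(x')|\le H(Z)$. As $\psi(x')=\chi(x')$, the left side of~\eqref{eq-local} is at most $c\,\tau^md^\tau$.

For the right side, let $S$ be the set of positions of the letters that are not single in $x_1^\tau$. Then $|S|\le2k+2$ and $\rk(x_S)=k+1$. Put $j=\min(m,\tau-|S|)$. Consider the event that the survivors among the first $\tau$ positions are $S$ and exactly $j$ others. It implies $\rk(Y_1^{4k+3})>k$, and its probability is at least
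\[
\binom{\tau-|S|}{j}p^{4k+3}d^\tau\ge c'\tau^md^\tau
\]
with $c'=c'(d,k)>0$. This proves~\eqref{eq-local}.
\end{IEEEproof}

The other two lemmas are proved in Appendices~\ref{app-decay} and~\ref{app-stable}.

\begin{lemma}\label{lem-decay}
If $U$ is a potential, the block weights of $e^U$ are regular. For each $j\ge1$, their restriction to words of rank at least $j$ has order $j$.
\end{lemma}

\begin{lemma}\label{lem-stable}
Let $U$ be a potential, let $b$ be the block weights of $e^U$, and let $L\ge1$. There are $\eta_0,c>0$, depending only on $U$ and $L$, with the following property. If $|\eta|\le\eta_0$ and $\eta$ is supported on words of lengths $1,\dots,L$, then $F=(\un-b-\eta)^{-1}$ is positive and $F(xy)\le cF(x)F(y)$ for all $x,y$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm-main}(a)}
Let $U$ be any potential such that
\begin{equation}\label{eq-major}
\Phi(x)\le\E_xU(Y)+c\quad\text{for all }x,
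\end{equation}
and let $b$ be the block weights of $e^U$. For $0<t<t_b$, the weights $e^{U(y)}(t/q)^{|y|}$ have a finite sum $Z_t$ by~\eqref{eq-sum}. For any input of length $N$, nonnegativity of relative entropy gives
\[
H(Y)\le Np\log(q/t)-\E\,U(Y)+\log Z_t.
\]
Insert this in~\eqref{eq-I}, let $N\to\infty$, and then let $t\uparrow t_b$. We obtain
\begin{equation}\label{eq-dual}
C_q(d)\le p\log(q/t_b)-H_b(d).
\end{equation}
By Lemma~\ref{lem-dom} we may take $U=V_k+B\Gamma$. On words of rank at most $k$ this equals $V$, so $b=\zeta$ there. By Lemma~\ref{lem-decay}, $b-\zeta_k$ has order $k+1$. Now~\eqref{eq-root} gives $t_b=t_{\zeta_k}+O(q^{-k-1})$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm-main}(b)}
We invert the channel on the finitely many blocks of the desired output. We then add blocks of high rank so that the input law becomes positive. Call a function \emph{negligible} if it has order $k+1$. Define
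\[
(\D_sg)(y)=\sum_{x\in[q]^*}g(x)\,q^{|y|-|x|}W_s(y|x).
\]
Then $\widehat{\D_sg}(t)=\hat g(1-s+st)$, so $\D_p$ preserves negligibility. It also preserves $*$-products of functions with $\widehat{|g|}(1)<\infty$. On finitely supported functions its inverse is $\D_{1/p}$.

\subsubsection*{The Input}
Put $t=t_{\zeta_k}$ and $\beta(w)=t^{|w|}\zeta_k(w)$, so that $\hat\beta(1)=1$. In $(\D_{1/p}\beta)(y)$, the term $x=y$ is $p^{-|y|}\beta(y)$. If $y=\emptyset$, the one-letter words contribute $-rt$. Every other contributing $x$ is a core of length at most $2k$, obtained by inserting $j\ge1$ letters in $y$. Such a core has at most $\lfloor j/2\rfloor$ distinct letters that are absent from $y$. There are thus $O(q^{\lfloor j/2\rfloor})$ of them, each contributing $O(q^{-j})$. Since $1+r=1/p$, it follows that
\begin{equation}\label{eq-inverse}
\D_{1/p}(\un-\beta)=\kappa^{-1}(\un-\xi_1),\qquad \kappa=p+O(1/q),\qquad \xi_1(y)=p^{1-|y|}\zeta_k(y)+O(1/q).
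\end{equation}
Here $\xi_1$ is supported on lengths $1,\dots,2k$, and $\hat\xi_1(1)=1$.

By the hypothesis and Lemma~\ref{lem-split}, $f$ is positive on all words of rank at most $k$, and $\log f$ extends from these words to a potential $U_0$. The block weights of $e^{U_0}$ are
\[
\xi_0(w)=p^{1-|w|}\zeta_k(w)+\nu(w),
\]
where $\nu$ is negligible by Lemma~\ref{lem-decay}. For $0<\varepsilon<q^{-k-1}$, set
\[
\xi=\xi_1+\nu-(\varepsilon+\hat\nu(1))\,\ell,\qquad F=(\un-\xi)^{-1}.
\]
All estimates below are uniform in $\varepsilon$. The function $\xi-\xi_1$ is negligible. The function $\xi-\xi_0$ is $O(1/q)$ pointwise and is supported on lengths $1,\dots,2k$. Hence $\xi$ is regular, and Lemma~\ref{lem-stable} applies to $F$ for large $q$. Since $\hat\xi(1)=1-\varepsilon$, we have $t_\xi>1$. By~\eqref{eq-sum},
\[
\Pr\{X=x\}=\varepsilon F(x)q^{-|x|}
\]
is a probability distribution on $[q]^*$. Its mean length is $\E|X|=\hat\xi'(1)/\varepsilon\ge1/(2\varepsilon)$.

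\subsubsection*{The Output}
An occurrence of $z=z_1\cdots z_n$ on an interval of $Y$ comes from a factorization $X=g_0z_1g_1\cdots z_ng_n$ in which the letters $z_i$ survive and the words $g_1,\dots,g_{n-1}$ are deleted. Apply Lemma~\ref{lem-stable} repeatedly, and use $\hat F(1)=1/\varepsilon$ and $\hat F(d)=1/p+O(1/q)$. This gives
\begin{equation}\label{eq-count}
\E\,\#\{J:Y_J=z\}\le\varepsilon(c/q)^n\hat F(1)^2\hat F(d)^{n-1}\le (c'/q)^n\,\E|X| .
\end{equation}

Next, $\Pr\{Y=y\}=\varepsilon q^{-|y|}(\D_pF)(y)$, and $\D_pF$ is the inverse of $\D_p(\un-\xi)$. By~\eqref{eq-inverse}, the latter differs from $\kappa(\un-\beta)$ by a negligible function. Let $b$ be the block weights of $e^{V_k}$. Since $b-\zeta_k$ is negligible, we can write
\[
(\D_p(\un-\xi))(w)=\kappa'\,t^{|w|}(\un-b-\delta)(w),
\]
where $\kappa'=\kappa+O(q^{-k-1})$, $\delta(\emptyset)=0$, and $\delta$ is negligible. Consequently
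\[
\Pr\{Y=y\}=\frac{\varepsilon}{\kappa'}\lambda_k^{-|y|}\sum_{j\ge0}\big(e^{V_k}*(\delta*e^{V_k})^{*j}\big)(y)
\le\lambda_k^{-|y|}e^{V_k(y)}\prod_J\big(1+c^{|J|}|\delta(y_J)|\big).
\]
To see the inequality, note that $\varepsilon\le\kappa'$ and that each term selects disjoint intervals $J$ to carry $\delta$. The terms of $V_k(y)$ that meet such a $J$ have total absolute value $O(|J|)$.

Take logarithms and use~\eqref{eq-count} and the negligibility of $\delta$. We find
\[
H(Y)\ge\big(p\log\lambda_k-O(q^{-k-1})\big)\E|X|-\E\,V_k(Y).
\]
Also $\E\,\Gamma(Y)=O(q^{-k-1})\E|X|$ by~\eqref{eq-count}. Lemma~\ref{lem-dom} and~\eqref{eq-I} now yield
\begin{equation}\label{eq-lower}
I(X;Y)\ge\big(R_k-O(q^{-k-1})\big)\E|X|-c.
\end{equation}

Finally, fix $q$ and $\gamma>0$. By Dobrushin's theorem there is a $c_\gamma$ such that, for all $n$, inputs of length $n$ carry at most $n(C_q(d)+\gamma)+c_\gamma$ nats. Conditioning on $|X|$ costs at most $H(|X|)\le1+\log(1+\E|X|)$. Thus
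\[
I(X;Y)\le(C_q(d)+\gamma)\E|X|+c_\gamma+1+\log(1+\E|X|).
\]
Compare this with~\eqref{eq-lower}, let $\varepsilon\to0$, and then let $\gamma\to0$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm-main}(c)}
Let $w$ be a core of length $n$ with $f(w)<0$. Since $R_k=R_j+O(q^{-j-1})$ for $j\le k$, we may assume that $\rk(w)=k$. We will improve the potential $U=V_k+B\Gamma$ from part (a).

Polynomials are dense among the functions on $\{0,1,\dots\}$ that are square summable with weights $d^m$. Indeed, if $g$ is orthogonal to all polynomials, then $\sum_mg(m)d^mz^m$ is analytic in $|z|<d^{-1/2}$ and vanishes to all orders at $z=1$, so $g=0$. By approximating the indicator of $0$, we obtain a real polynomial $s$ with $s(0)=1$ and with $\sum_md^ms(m)^2$ as close to $1$ as we wish.

Write $s(m)^2=\sum_j\gamma_jr^{-j}\binom mj$, a finite sum. Then
\[
\gamma_0=1,\qquad \sum_j\gamma_j\binom mjp^jd^{m-j}=d^ms(m)^2,\qquad \sigma:=\sum_j\gamma_j=p\sum_md^ms(m)^2 ,
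\]
where the last identity follows by summing the second over $m$. For $\mathbf j=(j_1,\dots,j_{n-1})$ put $\gamma_{\mathbf j}=\prod_l\gamma_{j_l}$. Define a potential $G(y)$ by summing $\gamma_{\mathbf j}$ over all $n$-tuples of positions of $y$ that spell the pattern of $w$, with $j_l$ the number of positions skipped in the $l$th gap. An occurrence in $x$ with gaps $m_l$ contributes $p^n\prod_ld^{m_l}s(m_l)^2\ge0$ to $\E_xG(Y)$. So $U+\theta G$ satisfies~\eqref{eq-major} for every $\theta\ge0$.

Let $b_\theta$ be the block weights of $e^{U+\theta G}$, and put $\Delta=e^{U+\theta G}-e^U$. Then
\[
b_\theta-b_0=(\un-b_\theta)*\Delta*(\un-b_0).
\]
Let $w^{\mathbf j}$ be the pattern obtained from $w$ by inserting $j_l$ new single letters in its $l$th gap. Suppose $\rk(y)\le k$. Then $\Delta(y)=0$ unless $y$ consists of some $w^{\mathbf j}$, possibly with single letters on either side. In that case the occurrence of $w$ is unique, and $\Delta(y)=e^{V(w^{\mathbf j})}(e^{\theta\gamma_{\mathbf j}}-1)$.

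For such $y$, only outer factors of rank $0$ contribute to the triple product, so it equals $((\un-\ell)*\Delta*(\un-\ell))(y)$. This is $\Delta(y)$ if $y$ has one of the patterns $w^{\mathbf j}$, and zero otherwise. By Lemma~\ref{lem-decay} and~\eqref{eq-root},
\[
t_{b_\theta}=t_{b_0}-S(\theta)q^{-k}+O(q^{-k-1}),\qquad S(\theta)=\sum_{\mathbf j}e^{V(w^{\mathbf j})}(e^{\theta\gamma_{\mathbf j}}-1).
\]
By Lemma~\ref{lem-split}, $e^{V(w^{\mathbf j})}$ is the sum of $\zeta(w_1)\cdots\zeta(w_i)$ over the segmentations of $w$ that cut every gap with $j_l>0$. Hence
\[
S'(0)=\sum_{w=w_1\cdots w_i}\sigma^{i-1}\zeta(w_1)\cdots\zeta(w_i).
\]
At $\sigma=p$ this equals $p^{n-1}f(w)<0$. Choose $s$ so that $S'(0)<0$, and then $\theta>0$ so that $S(\theta)<0$. Applying~\eqref{eq-dual} to $b_\theta$ gives $C_q(d)\le R_k-p|S(\theta)|q^{-k}+O(q^{-k-1})$.\hfill$\Box$

\section{Some Implications}\label{sec-impl}
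On each fixed word, $V\to0$ and $f\to1$ as $d\to0$. So for every $k$ there is a $d_k>0$ such that $C_q(d)=R_k(q,d)+O(q^{-k-1})$ for every fixed $d<d_k$. For $k=1,2$ we can find the range. Put
\[
A_3=27^{r}(27/64)^{r^2},\qquad A_4=(27/16)^{r^2}.
\]

\begin{corollary}\label{cor}
Formula~\eqref{eq-first} holds for every fixed $0<d<1$. The equation $A_3=2dA-d^2$ has a unique root $d^*\approx0.673$ in $(0,1)$. For fixed $d<d^*$,
\begin{equation}\label{eq-second}
C_q(d)=p\log\Big(q-1+A+\frac{A_3-A^2+A_4-1}{q}\Big)-H_b(d)+O(q^{-3}).
\end{equation}
For fixed $d>d^*$, the right side of~\eqref{eq-second} exceeds $C_q(d)$ by $\Theta(q^{-2})$.
\end{corollary}
\begin{IEEEproof}
There are five core patterns of rank at most two:
\[
\begin{array}{c|c|c|c|c}
w&\Phi(w)&e^{V(w)}&\zeta(w)&f(w)\\\hline
aa&2pd\log2&A&A-1&1+(A-1)/p\\
aaa&3pd\log3&A_3&A_3-2A+1&(A_3-2dA+d^2)/p^2\\
aabb&4pd\log2&A^2&0&f(aa)^2\\
abba&2pd(1+d^2)\log2&A&0&f(aa)\\
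abab&4pd^3\log2+3p^2d^2\log3&A_4&A_4-1&1+(A_4-1)/p^3
\end{array}
\]
The values of $\Phi$ come from counting subsequences. Those of $V$ follow from~\eqref{eq-V} and Lemma~\ref{lem-split}. For example,
\[
\Phi(aa)=p^2V(aa),\quad \Phi(aaa)=p^3V(aaa)+3p^2dV(aa),\quad \Phi(abab)=p^4V(abab)+2p^2dV(aa).
\]
Thus $\lambda_2$ solves
\[
\lambda=q+\frac{q(A-1)}{\lambda}+\frac{q(A_3-2A+1)}{\lambda^2}+\frac{q(q-1)(A_4-1)}{\lambda^3},
\]
and $\lambda_1$ solves the same equation without the last two terms. Expanding in $1/q$ shows that $R_1$ and $R_2$ are the right sides of~\eqref{eq-first} and~\eqref{eq-second}.

All values of $f$ in the table are positive, except possibly $f(aaa)$. Its sign is that of $A_3/A-(2d-d^2/A)$. The function $\log(A_3/A)=r\log\frac{27}{4}-r^2\log\frac{64}{27}$ is concave in $r$. Checking endpoints gives $A_3/A>1\ge2d$ for $0<r\le1$, and $A_3/A>1.44>2d$ for $1\le r\le2$. For $r\ge2$, the ratio $A_3/A$ decreases to zero while $2d-d^2/A$ increases. So the sign changes exactly once, and Theorem~\ref{thm-main} gives all the claims.
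\end{IEEEproof}

In particular, for fixed $d$ the amount by which~\eqref{eq-RD} can be lowered is
\[
C_2(d)+p\log K-C_{2K}(d)=\big[C_2(d)-p\log2+H_b(d)\big]-\frac{p(A-1)}{2K}+O(K^{-2}).
\]
The bracket is at least $\min(d,p)\log2$. For $d<1/2$ this follows from~\eqref{eq-DG}, and for $d\ge1/2$ from $H_b(d)\ge2p\log2$.

Lemma~\ref{lem-dom} with $k=1$ also shows that uniform i.i.d.\ inputs have rate $p\log q-H_b(d)+p(\log A)/q+O(q^{-2})$. They therefore fall short of capacity by $p(A-1-\log A)/q+O(q^{-2})$.

The constants in Theorem~\ref{thm-main} are not suited to numerical use. A direct argument for the first order, given in Appendix~\ref{app-explicit}, yields the following.

\begin{theorem}\label{thm-explicit}
Let $\mathcal E=C_q(d)-p\log(q-1+A)+H_b(d)$. For all $q\ge2$ and $0<d<1$, a first-order Markov input gives $\mathcal E\ge-p(rA/q)^2$. If $d\le1/2$ and $q\ge256$, then
\[
-8/q^2\le\mathcal E\le30/q^2 .
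\]
\end{theorem}

Table~\ref{tab} evaluates this for bytes. The column for~\eqref{eq-RD} uses the computer-assisted binary bounds reported in~\cite[Table~1]{Pap}, which play no part in our proofs.

\begin{table}[h]
\centering
\caption{Bounds on $C_{256}(d)$ in bits, rounded outward.}\label{tab}
\begin{tabular}{c|c|c|c}
$d$&Lower bound~\eqref{eq-DG}&Theorem~\ref{thm-explicit}&Upper bound~\eqref{eq-RD}\\\hline
$0.1$&$6.7315$&$[6.7316,\ 6.7326]$&$6.8725$\\
$0.3$&$4.7204$&$[4.7217,\ 4.7226]$&$5.1509$\\
$0.5$&$3.0028$&$[3.0082,\ 3.0091]$&$3.6302$
\end{tabular}
\end{table}

\section{Conclusions}\label{sec-concl}
We have found the capacity of the $q$-ary deletion channel in closed form up to $O(q^{-2})$ for every fixed $d$, and up to $O(q^{-3})$ for fixed $d<d^*$. This gives the slack in~\eqref{eq-RD} to the same precision, in terms of $C_2(d)$. At each higher order, a finite sign test decides whether our upper bound is tight, unless the least test value is exactly zero. The asymptotic estimates are not uniform as $d\to1$, and we claim no new converse for small alphabets such as $q=4$ or $8$. The second-order term for $d\ge d^*$ is left open.

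\appendices
\section{Proof of Lemma~\ref{lem-decay}}\label{app-decay}
Let $U(y)=\sum_Ju(y_J)$, with $u=0$ on words longer than $L$, and let $b$ be the block weights of $e^U$. From $b=\sum_{i\ge1}(-1)^{i-1}(e^U-\un)^{*i}$ and $|U(w)|\le c|w|$ we get $|b(w)|\le c^{|w|}$.

Expand $e^{U(y)}=\prod_J(1+(e^{u(y_J)}-1))$, and group the chosen intervals into components connected by overlaps. This shows that $b=1$ on one-letter words. For a longer word $w$, it shows that $b(w)$ is the sum of $\prod_J(e^{u(w_J)}-1)$ over connected families of intervals covering $w$. So if $b(w)\ne0$, every position lies in an interval of length at most $L$ that contains a repeated letter. In particular $\rk(w)\ge1$.

Mark a position if its letter occurs among the preceding $L$ letters. A word of length $n\ge2$ with $b(w)\ne0$ then has at least $n/(2L)$ marks. For $q\ge L$, a union bound over the marked set shows that such words form at most a fraction $2^n(L/q)^{n/(2L)}$ of $[q]^n$. For fixed $t>0$, the lengths $n\ge2Lj$ therefore contribute at most
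\[
\sum_{n\ge2Lj}\big(2ct(L/q)^{1/(2L)}\big)^n=O(q^{-j})
\]
to $\widehat{|b|}(t)$. At each of the finitely many shorter lengths, the fraction of words of rank at least $j$ is $O(q^{-j})$. The case $j=1$ gives regularity.\hfill$\Box$

\section{Proof of Lemma~\ref{lem-stable}}\label{app-stable}
Write $U(y)=\sum_Ju(y_J)$, and increase $L$ so that $u=0$ on longer words. Put $Q=Fe^{-U}$ (a pointwise product) and $Q_n=Q(x_1^n)$. The identity $F=e^U+F*\eta*e^U$ gives
\[
Q_n=1+\sum_{0\le i<j\le n,\ j-i\le L}Q_i\,\eta(x_{i+1}^j)\exp\Big(-\sum_{J\subseteq[1,n],\ J\cap(i,j]\ne\emptyset}u(x_J)\Big).
\]
The exponential is bounded, and it is the same for $n$ and $n-1$ when $j\le n-L$. Subtracting gives $Q_n-Q_{n-1}=\sum_{h=1}^{\min(n,2L)}\alpha_{n,h}Q_{n-h}$ with $|\alpha_{n,h}|\le c\eta_0$. For $n\ge3L$, the coefficients depend only on $h$ and the last $3L$ letters of $x_1^n$. The ratios $\rho_n=Q_n/Q_{n-1}$ thus satisfy
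\[
\rho_n=1+\sum_{h}\frac{\alpha_{n,h}}{\rho_{n-1}\cdots\rho_{n-h+1}} .
\]
For small $\eta_0$, the right side maps $[1/2,2]^{2L}$ into $[1/2,2]$ and is $\frac12$-Lipschitz there in the maximum norm. By induction all ratios lie in $[1/2,2]$, so $F>0$.

Now compare the ratios $\rho_{|x|+n}$ for the word $xy$ with the ratios $\rho'_n$ for $y$. They obey the same recursion for $n\ge3L$, so $|\rho_{|x|+n}-\rho'_n|\le c\,2^{-n/(2L)}$. Hence
\[
\frac{Q(xy)}{Q(x)Q(y)}=\prod_{n=1}^{|y|}\frac{\rho_{|x|+n}}{\rho'_n}\le c .
\]
Since $|U(xy)-U(x)-U(y)|\le c$, the lemma follows.\hfill$\Box$

\section{Proof of Theorem~\ref{thm-explicit}}\label{app-explicit}
We use the padded word and the function $\psi$ from the proof of Lemma~\ref{lem-dom}. For a pattern $w$, let $P(w)$ be the probability that $\tilde Y$ begins with $w$, and let $n_w(y)$ count the intervals of $y$ with pattern $w$. In patterns, $a\ne b$ and $\star$ stands for any letter.

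Let $M$ be the number of input positions before $T_2$ that hold the letter $Y_1$. Given $(Y_1,T_2)$, the position $T_1$ is uniform on these $M$ positions. Summing over positions $s_0<\dots<s_j$ that hold equal letters gives
\begin{equation}\label{eq-M}
\E\binom{M-1}{j}=(j+1)\sum p\,d^{s_j-1}=(j+1)r^j\Pr\{Y_1=\dots=Y_{j+1}\}.
\end{equation}
Let $\mu$ be the stationary Markov chain on $[q]$ that repeats its letter with probability $\rho=A/(q-1+A)$ and otherwise moves to a uniformly chosen other letter. Its entropy rate is $\log(q-1+A)-\rho\log A$.

\subsubsection*{Lower Bound}
The second differences of $\log M$ are at least $\log\frac34$, so $\log M\ge(M-1)\log2-\binom{M-1}2\log\frac43$. Conditioning on $T_2$ gives $\psi(x)\ge\E\log M$. By~\eqref{eq-M}, \eqref{eq-chain} and $3\log\frac43<1$,
\[
\Phi(x)\ge\E_x\big[n_{aa}(Y)\log A-r^2n_{aaa}(Y)\big].
\]
Let the input copy its previous letter with probability $\alpha$ and otherwise be uniform on $[q]$. As observed in~\cite{DG}, the survivors form a chain of the same kind. Its parameter is $p\alpha/(1-d\alpha)$, so we can choose $\alpha$ to make it $\mu$. The output of the first $N$ symbols is a prefix of this chain, whose length differs from $Np$ by $O(\sqrt N)$ in mean. Its entropy and expected pattern counts are therefore $Np$ times the corresponding rates, up to $o(N)$. Now~\eqref{eq-I} gives $\mathcal E\ge-pr^2\rho^2\ge-p(rA/q)^2$. For $d\le1/2$ this is at least $-8/q^2$.

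\subsubsection*{A Pointwise Upper Bound}
Fix two letters $a,b$, which for the moment may be equal. Let $s_1<s_2<\cdots$ be the positions of $a$, and put
\[
\pi_n=\Pr\{T_1=s_n,Y_2=b\}=r^{-2}\sum_{t>s_n,\ x_t=b}d^t,\qquad \Pi=\sum_n\pi_n .
\]
Omitting zero terms, we have
\[
\psi(x)\le H(T_1|Y_1,Y_2)=\sum_{a,b}\Pi\log\frac{\Pi}{\pi_1}+\sum_{a,b}\sum_n\pi_n\log\frac{\pi_1}{\pi_n}.
\]
If $M_t$ counts the $a$'s before $t$, then $\Pi=r^{-2}\sum M_td^t$, over the same $t$ as in $\pi_1$. The log-sum inequality bounds the first sum by $\E\log M$. By~\eqref{eq-M}, this is at most $\E(M-1)\log2=P(aa)\log A$.

In the second sum, first take $a\ne b$. The function $(y,z)\mapsto z\log(1+y/z)$ is concave in each variable and vanishes on the axes, so it is subadditive in each variable. Apply this at $(\pi_1-\pi_n,\pi_n)$. These terms then total at most $r^{-2}\sum d^{t'}\log(1+d^{t-t'})$, summed over positions $s<t<s'<t'$ that spell $abab$. We have
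\[
\log(1+d^{t-t'})\le\log(1+d^{-2})+(t'-t-2)\log(1/d),
\]
and $t'-t-2$ counts the positions between $t$ and $t'$ other than $s'$. Any specified $j$ positions ending at $t'$ are the first $j$ survivors with probability $r^{-j}d^{t'}$. So the terms with $a\ne b$ total at most
\[
r^2\log(1+d^{-2})P(abab)+r^3\log(1/d)\big[P(ab{\star}ab)+P(aba{\star}b)\big].
\]

For $a=b$ we have $\pi_{j-1}/\pi_j\le1+d^{s_j-s_{j+1}}$. Telescoping $\log(\pi_1/\pi_n)$ bounds these terms by
\[
r^{-2}\sum_a\sum_{2\le j\le n<m}d^{s_m}\big[\log(1+1/d)+(s_{j+1}-s_j-1)\log(1/d)\big].
\]
Assign the first summand to the positions $(s_{j-1},s_n,s_m)$. The second counts the positions $t$ with $s_j<t<s_{j+1}$. Assign each of these to $(s_{j-1},s_j,t,s_m)$ if $n=j$, and to $(s_{j-1},s_j,t,s_n,s_m)$ if $n>j$. The assignments are injective, and they spell $aaa$, $aaba$ and $aabaa$.

None of these patterns can meet the padding, because each ends in a repeated letter. Summing as in~\eqref{eq-chain} gives
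\begin{equation}\label{eq-pointwise}
\Phi(x)\le\E_x\big[n_{aa}(Y)\log A+G_d(Y)\big],
\end{equation}
where
\begin{align*}
G_d={}&r\log(1+1/d)\,n_{aaa}+r^2\log(1+d^{-2})\,n_{abab}+r^2\log(1/d)\,n_{aaba}\\
&+r^3\log(1/d)\,\big(n_{aabaa}+n_{ab\star ab}+n_{aba\star b}\big).
\end{align*}

\subsubsection*{Summing over Outputs}
Let $d\le1/2$ and $q\ge256$. Each coefficient of $pG_d$ increases with $d$ on $(0,1/2]$, so $G_d\le G_{1/2}/(2p)$. In $e^{G_{1/2}}$ the six patterns carry the factors $3,5,2,2,2,2$. At most two of them end at the same position, and two do so only within $abbab$ or $abaab$. Thus $e^{G_{1/2}(y)}=\prod_i(1+g_i)$, where, with indicators of patterns ending at $i$,
\[
g_i=2\cdot1_{aaa}+4\cdot1_{abab}+1_{aaba}+1_{aabaa}+1_{ab\star ab}+1_{aba\star b}+1_{abbab}+1_{abaab}.
\]
Under $\mu$, a repeat has probability at most $4/q$. The one-step and two-step probabilities of moving to a specified different letter are each at most $1/q$. Adding the eight terms gives
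\[
\E_\mu[g_i\,|\,y_1^{i-1}]\le\delta_1:=\frac{24}q,\qquad
\E_\mu[g_i\,|\,y_1^{i-4}]\le\frac{42}{q^2}+\frac{24}{q^3}\le\delta_2:=\frac{43}{q^2}.
\]
Expand $\prod_{i\le m}(1+g_i)$ over sets of indices, and take conditional expectations from right to left. An index within distance three of its predecessor costs at most $\delta_1$, and any other index costs at most $\delta_2$. Grouping the indices into clusters with gaps at most three yields
\[
\E_\mu e^{G_{1/2}(y_1^m)}\le\Big(1+\frac{\delta_2}{1-3\delta_1}\Big)^m\le e^{60m/q^2}.
\]
Since $2p\ge1$, Jensen's inequality gives $\E_\mu e^{G_d(y_1^m)}\le e^{30m/(pq^2)}$. Also $A^{n_{aa}(y)}\le(q-1+A)^m\mu(y)$ on $[q]^m$. Therefore
\[
\log\sum_{y\in[q]^m}A^{n_{aa}(y)}e^{G_d(y)}\le m\Big(\log(q-1+A)+\frac{30}{pq^2}\Big).
\]
For an input of length $N$, condition on $|Y|$ and use~\eqref{eq-pointwise} and nonnegativity of relative entropy. This gives
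\[
H(Y)+\E\,\Phi(X)\le\log(N+1)+Np\log(q-1+A)+30N/q^2 .
\]
By~\eqref{eq-I}, $\mathcal E\le30/q^2$.\hfill$\Box$

\end{document}
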